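\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Gt}{\widetilde{\mathbf{G}}}
\newcommand{\Gb}{\overline{\mathbf{G}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\boldsymbol{\rho}}
\newcommand{\Bavg}{B_{\mathrm{avg}}}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
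\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{The Measurement Cost of Quantum-Limited Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coherent field of $N$ modes can be estimated from photon counts without a reference beam, and with enough measurements the Cram\'er-Rao bound on the mean-square error approaches the quantum limit $N$. Existing guarantees do not determine how many measurements a given precision costs. Here we show that, for large $N$, holding the bound below $(1+\varepsilon)N$ for every field takes $1/\varepsilon+2-o(1)$ measurements per mode, where the last term vanishes with $\varepsilon$. A single random interferometer with $\delta>4$ outputs per mode holds the bound per mode to $(\delta-1)/(\delta-2)$, asymptotically, for all fields at once. No interferometer improves on this value through second order in $1/\delta$, and no interferometer with weakly overlapping outputs improves on it at all. In particular, coming within 10\% of the quantum limit costs between 11 and 12 measurements per mode.
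\end{abstract}

\section*{Introduction}

An optical detector counts photons, so the phase of a field must be inferred from interference. Brady, Schulz and Wang~\cite{brady,schulz} showed that, for Poisson counts behind a lossless interferometer, the Cram\'er-Rao bound on the mean-square error (MSE) of an $N$-mode field is at least $N$, up to a correction for the global phase. They also described a reference-free system that approaches this quantum limit. That system interferes all $\binom{N}{L}$ groups of $L$ modes, and its analysis averages over a Gaussian field and takes both $N$ and $L$ large. Here we ask for the smallest number of measurements that brings \emph{every} field within a factor $1+\varepsilon$ of the limit. We make three contributions:
\begin{enumerate}
\item we show that a random interferometer with $\delta>4$ outputs per mode has a worst-case bound per mode that tends to $(\delta-1)/(\delta-2)$;
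\item we show that no interferometer does better through second order in $1/\delta$, which fixes the cost at $1/\varepsilon+2-o(1)$ measurements per mode; and
\item we show that $(\delta-1)/(\delta-2)$ is the exact optimum, at each $\delta>4$, among interferometers whose outputs overlap weakly.
\end{enumerate}

The same question arises in the estimation of pure quantum states, where the quantum limit is the Gill-Massar bound~\cite{gill}. A finite measurement can attain it at one chosen state~\cite{fishersym}. A continuous measurement attains it at all states~\cite{hayashi}, but no finite one does~\cite{zhu}. Projective 3-designs come within a constant factor~\cite{zhou,yang}, and so do five random bases, as shown by Li and Liu~\cite{li} and by Xiao, Yang and Zhu~\cite{xiao}.

The last of these papers is the closest to ours. It proves that $12\epsilon^{-2}\ln(e/\epsilon)$ random bases keep every normalized Fisher eigenvalue within $\epsilon$ of $1/2$ at every state. For an excess MSE of $\varepsilon$, this gives about $24\varepsilon^{-1}\ln(1/\varepsilon)$ measurements per mode when $\varepsilon$ is small. Proposition~1 of the same paper, a lower bound on the mean variance of the eigenvalues, implies that a union of bases needs at least $1/\varepsilon+1$. We remove the logarithm and determine both the leading and the additive constant, with no assumption on the structure of the measurement.

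Precise asymptotic errors in phase retrieval have also been studied for random signals and rotationally invariant matrix ensembles~\cite{maillard,ma}. Those analyses address neither the worst-case field nor arbitrary matrices. The extremal role of the random spectrum in our results has a parallel in the work of Haikin, Zamir and Gavish on frames with random erasures~\cite{haikin}. In that setting the randomness is independent from one frame vector to the next. Our main difficulty is that the phases at the detectors are all functions of a single field.

\section*{Detectors and Fisher Information}

This section defines the cost of a measurement, states four results that together determine it, and proves the three that are lower bounds. The fourth is proved in the next section.

Let $N\ge2$. A \emph{measurement matrix} is a complex $M\times N$ matrix $\A$ with $\A^\dagger\A=\I$ and nonzero rows $\av_m^\dagger$. For mode amplitudes $\x$, the detectors report independent Poisson counts with means $|y_m|^2$, where $\y=\A\x$. By a \emph{field} we mean an $\x$ for which no $y_m$ vanishes, so that the Fisher information $\mathbf{J}$ of its $2N$ real coordinates is defined. We write $j=\sqrt{-1}$. The direction $j\x$ changes only the global phase and is unobservable. We therefore define the Cram\'er-Rao bound $B(\A,\x)$ as the trace of the inverse of $\mathbf{J}$ on the $2N-1$ real directions orthogonal to $j\x$, with $B=\infty$ if that restriction is singular. Let $\Bmax(\A)$ be the supremum of $B$ over all fields, and let $\Bavg(\A)\le\Bmax(\A)$ be its mean over a circular Gaussian field with covariance $\I$.

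We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Put
\begin{equation}
p=\frac NM,\qquad \Gm=\A\A^\dagger,\qquad w_m=G_{mm},\qquad \rho_{qr}=\frac{G_{qr}}{\sqrt{w_qw_r}} .
\end{equation}
The weights $w_m$ sum to $N$. The \emph{overlap} of $\A$, an averaged form of the coherence of a frame, is
\begin{equation}
\mu=\frac1N\sum_{m=1}^M w_m\max_{r\ne m}|\rho_{mr}| .
\end{equation}

\paragraph{Result 1.} \emph{If $M\le4N-4-2\log_2N$, then $\Bmax=\infty$. For every $M>N$,}
\begin{equation}
\Bavg\ge\frac{(N-1)^2}{N(1-p)} .
\label{eq:first}
\end{equation}

\paragraph{Result 2.} \emph{There is a nondecreasing function $\omega$ with values in $[0,1]$, and with $\omega(p)\to0$ as $p\to0$, such that every measurement matrix satisfies}
\begin{equation}
\Bavg\ge N\left[1+p+(2-\omega(p))\,p^2\right]-3 .
\label{eq:second}
\end{equation}

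\paragraph{Result 3.} \emph{Let $N\to\infty$ with $M/N\to\delta>2$. Every sequence of measurement matrices satisfies}
\begin{equation}
\frac{\Bavg}{N}\ge\frac{M-N}{M-2N}-O\!\left((\mu+1/N)^{1/10}\right).
\label{eq:overlap}
\end{equation}

\paragraph{Result 4.} \emph{Let $\A$ consist of $N$ columns of a Haar-distributed $M\times M$ unitary matrix. For $M>2N$ and any fixed $\x\neq\mathbf{0}$,}
\begin{equation}
E\left[B(\A,\x)\right]=\frac14+(N-1)\frac{M-N}{M-2N}.
\label{eq:mean}
\end{equation}
\emph{If $N\to\infty$ with $M/N\to\delta>4$, then with probability tending to one}
\begin{equation}
\frac{\Bmax}{N}\le\frac{M-N}{M-2N}+O\!\left(\sqrt{\frac{\log N}{N}}\right)
\qquad\text{and}\qquad
\mu=O\!\left(\sqrt{\frac{\log N}{N}}\right).
\label{eq:uniform}
\end{equation}

The implied constants depend only on $\delta$. Result~1 collects known arguments, with a small extension, and Results~2--4 contain the new work. They combine as follows.

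\paragraph{Theorem.} \emph{Let $M_\varepsilon(N)$ be the least $M$ for which some measurement matrix has $\Bmax\le(1+\varepsilon)N$. For every $\varepsilon>0$,}
\begin{equation}
\max\left\{4,\frac1\varepsilon+1\right\}\le\liminf_{N\to\infty}\frac{M_\varepsilon(N)}{N}\le\limsup_{N\to\infty}\frac{M_\varepsilon(N)}{N}\le\max\left\{4,\frac1\varepsilon+2\right\}.
\label{eq:main}
\end{equation}
\emph{As $\varepsilon\to0$, both limits equal $1/\varepsilon+2-o(1)$. Among sequences of matrices with $\mu\to0$, the least limiting ratio is exactly $\max\{4,1/\varepsilon+2\}$ for every $\varepsilon$.}

\medskip
To see this, note that $(\delta-1)/(\delta-2)<1+\varepsilon$ when $\delta>1/\varepsilon+2$. Result~4 therefore gives the upper bound in Eq.~(\ref{eq:main}), with $\mu\to0$. Result~1 gives the lower bound, and Results~1 and~3 give the converse when $\mu\to0$. Finally, let $\varepsilon<1$ and let $\delta$ be a limit point of $M_\varepsilon(N)/N$. Then $1/\delta<\varepsilon$, and Result~2 gives $\varepsilon\ge\delta^{-1}+(2-\omega(\varepsilon))\delta^{-2}$. Taking reciprocals and using $1/(1+u)\le1-u+u^2$, we obtain $\delta\ge1/\varepsilon+2-\omega(\varepsilon)-4\varepsilon$.

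\subsection*{The Cram\'er-Rao Bound}

We start from the form of the Fisher information found in~\cite{brady}. Regard $\mathbb{C}^N$ as $\mathbb{R}^{2N}$ with inner product $\langle\mathbf{u},\vv\rangle=\re\mathbf{u}^\dagger\vv$. For $\z\in\mathbb{C}^M$ with all $|z_m|\le1$, define
\begin{equation}
\Cm(\z)=\sum_{m=1}^M z_m\av_m\av_m^T=\A^\dagger\operatorname{diag}(\z)\overline{\A},
\qquad
\K(\z)\vv=\tfrac12\left(\vv+\Cm(\z)\overline{\vv}\right).
\end{equation}
Then $\K$ is a real symmetric $2N\times2N$ matrix with eigenvalues in $[0,1]$. When $z_m=e^{2j\theta_m}$,
\begin{equation}
\langle\vv,\K\vv\rangle=\sum_{m=1}^M\left(\re e^{-j\theta_m}\av_m^\dagger\vv\right)^2 .
\label{eq:form}
\end{equation}
The Poisson Fisher information is $\langle\vv,\mathbf{J}\vv\rangle=\sum_m(2\re\overline{y}_m\av_m^\dagger\vv)^2/|y_m|^2$. Hence $\mathbf{J}=4\K$ when $\theta_m$ is the phase of $y_m$, and we use these phases unless others are specified.

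The map $\vv\mapsto\Cm\overline{\vv}$ is symmetric, has square $\Cm\Cm^\dagger$, and anticommutes with multiplication by $j$. It fixes $\x$, because $\Cm\overline{\x}=\sum_m\av_my_m=\x$. Let $1,s_1,\dots,s_{N-1}$ be the singular values of $\Cm$. Then $\K$ has eigenvalue $1$ on $\x$, eigenvalue $0$ on $j\x$, and eigenvalues $(1\pm s_i)/2$ on $\x^\perp=\{\vv:\x^\dagger\vv=0\}$. It follows that
\begin{equation}
B=\frac14+\sum_{i=1}^{N-1}\frac1{1-s_i^2}\;\ge\;N+\|\Cm\|_F^2+\|\Cm\Cm^\dagger\|_F^2-3 .
\label{eq:B}
\end{equation}

The first part of Result~1 reflects the known link between uniqueness and nondegenerate information~\cite{bandeira,yang}. Heinosaari, Mazzarella and Wolf~\cite{hmw} proved that intensities can determine every $\x$ up to global phase only if $M>4N-4-2b$, where $b\le\log_2N$ is the number of ones in the binary expansion of $N-1$. For smaller $M$ there are thus linearly independent $\x_1,\x_2$ with the same intensities, and hence the same norm. Adjust their phases so that $\x_1^\dagger\x_2$ is real, and put $\vv=\x_1-\x_2$ and $\x_0=\x_1+\x_2+jt\vv$ with $t$ real. Then $\vv$ and $\x_0$ are linearly independent, and $\re[\overline{\av_m^\dagger\x_0}\,\av_m^\dagger\vv]=0$ for all $m$. Choose $t$ so that $\av_m^\dagger\x_0\ne0$ whenever $\av_m^\dagger\vv\ne0$. Along any sequence of fields tending to $\x_0$, Eq.~(\ref{eq:form}) tends to zero while $\vv$ stays away from the line through $j\x$. Therefore $B\to\infty$.

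For the second part, let $\x$ be Gaussian and put $\xi_m=y_m/\sqrt{w_m}$. These are standard circular Gaussians with $E[\xi_q\overline{\xi}_r]=\rho_{qr}$. For a pair $\alpha=(a,b)$ of nonnegative integers, write $|\alpha|=a+b$, $\alpha!=a!\,b!$ and $\xi^\alpha=\xi^a\overline{\xi}{}^{\,b}$. Colons denote Wick products~\cite{janson}. The Hermite polynomials $H_\alpha(\xi)=\wick{\xi^\alpha}/\sqrt{\alpha!}$ form an orthonormal basis, and
\begin{equation}
E\left[H_\alpha(\xi_q)\overline{H_\beta(\xi_r)}\right]=
\begin{cases}\rho_{qr}^\alpha&\alpha=\beta,\\0&\alpha\ne\beta.\end{cases}
\label{eq:hermite}
\end{equation}
By rotational symmetry, $z(\xi)=\xi^2/|\xi|^2$ has the expansion $\sum_{k\ge0}c_kH_{(k+2,k)}(\xi)$, where $\sum_k|c_k|^2=1$ and $c_0=E|\xi|^2/\sqrt2=1/\sqrt2$. Since $\|\Cm\|_F^2=\sum_{q,r}z_q\overline{z}_r\overline{G}_{qr}^{\,2}$,
\begin{equation}
E\|\Cm\|_F^2=\sum_{k\ge0}|c_k|^2\sum_{q,r}w_qw_r|\rho_{qr}|^{2k+4}\ge pN+D,
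\label{eq:m2}
\end{equation}
where
\begin{equation}
D=\sum_m(w_m-p)^2+\frac12\sum_{q\ne r}w_qw_r|\rho_{qr}|^4\ge0 .
\end{equation}
This is a counterpart, for arbitrary matrices, of Proposition~1 of~\cite{xiao}. The sum in Eq.~(\ref{eq:B}) is at least $(N-1)^2/(N-\|\Cm\|_F^2)$, so Jensen's inequality gives Eq.~(\ref{eq:first}).

\subsection*{Arbitrary Measurements}

We now prove Result~2. The idea is that a matrix either pays in Eq.~(\ref{eq:m2}) for unequal weights and correlated outputs, or has phases independent enough to spread out the singular values of $\Cm$. By Eq.~(\ref{eq:B}), it suffices to show that
\begin{equation}
E\|\Cm\|_F^2+E\|\Cm\Cm^\dagger\|_F^2\ge pN+(2-o(1))\,p^2N .
\label{eq:goal}
\end{equation}
In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $p\to0$ and are uniform in $N$ and $\A$. They may depend on two parameters, $t$ and $k_0$, that we fix below.

Because $\|\Cm\Cm^\dagger\|_F^2\ge\|\Cm\|_F^4/N$, the left side of Eq.~(\ref{eq:goal}) is at least $pN+D+p^2N$. This allows us to take $\omega\le1$, and it settles the case $D\ge p^2N$. From now on $D\le p^2N$, and we show that $E\|\Cm\Cm^\dagger\|_F^2\ge(2-o(1))p^2N$.

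\paragraph{A trace estimate.}
The matrix $\rr^\alpha$ with entries $\rho_{qr}^\alpha$ is positive semidefinite with unit diagonal. Entrywise multiplication by it therefore increases neither $\|\cdot\|$ nor $\|\cdot\|_F$. In particular, $\mathbf{S}=\Gm\circ\overline{\rr}$, which has entries $S_{qr}=\sqrt{w_qw_r}\,|\rho_{qr}|^2$, satisfies
\begin{equation}
\|\mathbf{S}\|\le1,\qquad\|\mathbf{S}\|_F^2\le pN+2D\le3pN .
\end{equation}
Call an $M\times M$ matrix $\X$
\begin{itemize}
\item \emph{bounded} if $\|\X\|=O(1)$ and $\|\X\|_F=O(\sqrt N)$;
\item \emph{thin} if $|X_{qr}|\le O(1)\,S_{qr}$ uniformly in $q,r$; and
\item \emph{small} if it is thin and $\|\X\|=o(1)$.
\end{itemize}
Each property survives transposition and conjugation. By entrywise domination, a thin matrix is bounded and has Frobenius norm $o(\sqrt N)$. It also splits as
\begin{equation}
\X=\X'+\X'',\qquad\|\X'\|=O(p),\qquad\|\X''\|_F=O(\sqrt D)=O(p\sqrt N),
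\label{eq:split}
\end{equation}
where $\X'$ is diagonal with entries $pX_{qq}/w_q$. For any four bounded matrices, we claim that
\begin{equation}
\Tr\X_1\X_2\X_3\X_4=
\begin{cases}
O(p^2N)&\text{if two of them are thin,}\\
o(p^2N)&\text{if two are thin and a third is small.}
\end{cases}
\label{eq:rule}
\end{equation}
To see this, split the two thin factors by Eq.~(\ref{eq:split}). In each of the four resulting terms, apply H\"older's inequality with two Frobenius norms and two operator norms. Give each $\X'$ the operator norm and each $\X''$ the Frobenius norm, and give the remaining norms to the other two factors. The product is $O(p^2N)$ in every case, and a small factor gains $o(1)$ in whichever norm it receives.

Such traces arise from the identity
\begin{equation}
\Big\|\sum_{q,r}X_{qr}\,\mathbf{f}_q\otimes\mathbf{g}_r\Big\|^2=\Tr\X^\dagger\boldsymbol{\Gamma}_f\X\boldsymbol{\Gamma}_g^T,
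\label{eq:tensor}
\end{equation}
where $\boldsymbol{\Gamma}_f$ and $\boldsymbol{\Gamma}_g$ are the Gram matrices of the vectors $\mathbf{f}_q$ and $\mathbf{g}_r$.

\paragraph{Discarding a few modes.}
Let $\tau=p^{1/4}$ and $\kappa_q=\sum_rw_r|\rho_{qr}|^4$. Call row $q$ \emph{bad} if $\kappa_q>\tau^2$, and \emph{good} otherwise. Since $\sum_qw_q\kappa_q=\|\mathbf{S}\|_F^2\le3pN$, the matrix $\mathbf{V}=\sum_{q\text{ bad}}\av_q\av_q^\dagger$ has trace at most $3\tau^2N$. Let $\Pm$ project onto the eigenvectors of $\mathbf{V}$ with eigenvalue at most $\tau$, and put $\Gt=\A\Pm\A^\dagger$. Both $\Gt$ and $\Gm-\Gt$ are orthogonal projections, and the second has rank at most $3\tau N$. All the matrices $\Gm\circ\rr^\alpha$ and $\Gt\circ\rr^\alpha$ are bounded. Moreover,
\begin{equation}
\Gm\circ\rr^\alpha\text{ is thin if }|\alpha|\ge1,\qquad
\Gt\circ\rr^\alpha\text{ is small if }|\alpha|\ge2 .
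\label{eq:types}
\end{equation}
Thinness follows from $|G_{qr}|=\sqrt{w_qw_r}|\rho_{qr}|$ and $|\widetilde G_{qr}|\le\sqrt{w_qw_r}$. As $\Gt\circ\rr^\alpha$ is positive semidefinite, its norm is at most the sum of the norms of its bad and good diagonal blocks. The bad block has norm at most $\|\Pm\mathbf{V}\Pm\|\le\tau$. For a good row,
\begin{equation}
\sum_r|\widetilde G_{qr}|\,|\rho_{qr}|^2\sqrt{w_r}\le\Big(\sum_r|\widetilde G_{qr}|^2\Big)^{1/2}\kappa_q^{1/2}\le\tau\sqrt{w_q},
\end{equation}
so the Schur test bounds the good block by $\tau$ as well.

\paragraph{Smoothing.}
Fix $t\in(0,1)$ and an integer $k_0\ge0$. Define $\zeta(\xi)=E\,z(\sqrt t\,\xi+\sqrt{1-t}\,\xi')$, where the mean is over a standard circular Gaussian $\xi'$. This function has bounded derivatives of all orders, and its Hermite coefficients are $c_kt^{k+1}$. Put
\begin{equation}
\gamma_k=|c_k|^2t^{2k+2},\qquad\gamma=\sum_{k\le k_0}\gamma_k .
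\end{equation}
The matrix $\Cm_t=\sum_m\zeta(\xi_m)\av_m\av_m^T$ is the conditional mean, given $\x$, of $\Cm$ at the field $\sqrt t\,\x+\sqrt{1-t}\,\x'$, where $\x'$ is an independent copy of $\x$. The function $\|\Cm\Cm^\dagger\|_F^2$ is the fourth power of a Schatten norm and is convex. Hence $E\|\Cm\Cm^\dagger\|_F^2\ge E\|\Y\|_F^2$, where
\begin{equation}
\Y=\Pm\Cm_t\Cm_t^\dagger\Pm=\sum_{q,r}\overline{G}_{qr}\,\zeta(\xi_q)\overline{\zeta(\xi_r)}\;\Pm\av_q\av_r^\dagger\Pm .
\end{equation}
Let $\Y_n$ be the component of $\Y$ in the Wiener chaos of order $n$. These components are orthogonal, so we may drop orders one and two and keep
\begin{equation}
E\|\Y\|_F^2\ge\|E\Y\|_F^2+\sum_{n=3}^{4k_0+4}E\|\Y_n\|_F^2 .
\label{eq:chaos}
\end{equation}
We show that each of the two terms on the right is at least $(\gamma^2-o(1))p^2N$.

\paragraph{The mean.}
Let $\F_k=\Gt\circ\rr^{(k,k+2)}$, which is positive semidefinite, and let $\F=\sum_{k\le k_0}\gamma_k\F_k$. We have $\Tr\F_k\Gb=\sum_{q,r}\widetilde G_{qr}X_{qr}$, where $\X=\Gm\circ\rr^{(k,k+2)}$ is thin. With $\Gm$ in place of $\Gt$, this sum is $\sum_{q,r}w_qw_r|\rho_{qr}|^{2k+4}\ge pN$. By Eq.~(\ref{eq:split}), the replacement changes it by at most $O(p)\,3\tau N+O(p\sqrt N)\sqrt{3\tau N}=o(pN)$. Therefore
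\begin{equation}
\Tr\F\Gb\ge(\gamma-o(1))\,pN .
\label{eq:FG}
\end{equation}
Equation~(\ref{eq:hermite}) gives $\Tr E\Y=\sum_{k\ge0}\gamma_k\Tr\F_k\Gb\ge\Tr\F\Gb$. It follows that $\|E\Y\|_F^2\ge(\Tr E\Y)^2/N\ge(\gamma^2-o(1))p^2N$.

\paragraph{The fluctuations.}
Fix $n$ with $3\le n\le4k_0+4$. The kernel of the $n$th chaos component of a smooth function is the mean of its $n$th derivative divided by $n!$ (Stroock's formula~\cite{nourdin}). With $\partial^{(a,b)}=\partial_\xi^a\partial_{\overline\xi}^b$, this reads
\begin{equation}
\Y_n=\sum_{|\alpha|+|\beta|=n}\frac1{\alpha!\,\beta!}\sum_{q,r}\overline{G}_{qr}\,
E\left[\partial^\alpha\zeta(\xi_q)\,\partial^\beta\overline\zeta(\xi_r)\right]\;
\wick{\xi_q^\alpha\xi_r^\beta}\;\Pm\av_q\av_r^\dagger\Pm .
\label{eq:stroock}
\end{equation}
Let $\W_n$ be the same expression with each mean of a product replaced by the product of the means. By Eq.~(\ref{eq:hermite}) and the Cauchy-Schwarz inequality, the two differ by $O(|\rho_{qr}|)$. So $\Y_n-\W_n$ is a sum of $O(1)$ terms
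\begin{equation}
\sum_{q,r}X_{qr}\;\wick{\xi_q^\alpha\xi_r^\beta}\;\Pm\av_q\av_r^\dagger\Pm
\end{equation}
with $\X$ thin. The map from a tensor product of $n$ Gaussian variables to their Wick product has norm $\sqrt{n!}$. The mean squared norm of such a term is therefore at most $n!$ times Eq.~(\ref{eq:tensor}). Up to conjugation, the two Gram matrices have the form $\Gt\circ\rr^\nu$, with $|\nu|=|\alpha|$ and $|\nu|=|\beta|$. Because $n\ge3$, one of them is small, and Eq.~(\ref{eq:rule}) gives
\begin{equation}
E\|\Y_n-\W_n\|_F^2=o(p^2N).
\label{eq:YW}
\end{equation}

The only nonzero terms of $\W_n$ have $\alpha=(k+2,k)$ and $\beta=(l,l+2)$, and their numerical coefficient has squared modulus $\gamma_k\gamma_l/(\alpha!\,\beta!)$. We expand $E\|\W_n\|_F^2$ by Wick's theorem, using indices $q,r$ in $\W_n$ and $q',r'$ in its conjugate. Each Gaussian factor at $q$ or $r$ is paired with one at $q'$ or $r'$, and every pair joins a $\xi$ to a $\overline\xi$. There are $O(1)$ pairings, and each contributes a constant times
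\begin{equation}
\sum_{q,r,q',r'}\overline{G}_{qr}G_{q'r'}\widetilde G_{q'q}\widetilde G_{rr'}\;
\rho_{q'q}^{\nu_1}\,\rho_{rr'}^{\nu_2}\,\rho_{qr'}^{\nu_3}\,\rho_{q'r}^{\nu_4}.
\label{eq:pairing}
\end{equation}
The exponents obey two constraints.
\begin{enumerate}
\item[(i)] $|\nu_1|+|\nu_2|\ge4$. The positions $q$ and $r'$ together carry four more factors $\xi$ than $\overline\xi$, and these must be paired with factors at $q'$ or $r$.
\item[(ii)] If $\nu_3=0$ or $\nu_4=0$, then $|\nu_1|\ge2$ and $|\nu_2|\ge2$. This holds because every position carries at least two factors.
\end{enumerate}

Suppose first that $\nu_3$ and $\nu_4$ are not both zero. For $\nu=(a,b)$, let $\ev_q^\nu$ be the tensor product of $a$ copies of $\av_q/\sqrt{w_q}$ and $b$ copies of its conjugate, so that $(\ev_q^\nu)^\dagger\ev_r^\nu=\rho_{qr}^\nu$. Then Eq.~(\ref{eq:pairing}) is the Hermitian inner product of
\begin{align}
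\mathbf{T}_1&=\sum_{q,q'}\widetilde G_{qq'}\rho_{qq'}^{\nu_1}\;\overline{\av}_q\otimes\ev_q^{\nu_3}\otimes\av_{q'}\otimes\ev_{q'}^{\nu_4},\nonumber\\
\mathbf{T}_2&=\sum_{r,r'}\widetilde G_{rr'}\rho_{rr'}^{\nu_2}\;\overline{\av}_r\otimes\ev_{r'}^{\nu_3}\otimes\av_{r'}\otimes\ev_r^{\nu_4}.
\end{align}
After a reordering of tensor factors, $\|\mathbf{T}_i\|^2$ has the form of Eq.~(\ref{eq:tensor}) with $\X=\Gt\circ\rr^{\nu_i}$. Up to conjugation, the Gram matrices have the form $\Gm\circ\rr^\nu$ with $|\nu|=|\nu_3|$ and $|\nu|=|\nu_4|$, so at least one of them is thin. Either both are thin or, by (ii), $\X$ and $\X^\dagger$ are thin. Thus $\|\mathbf{T}_i\|^2=O(p^2N)$ for both $i$. By (i), $|\nu_i|\ge2$ for at least one $i$. For that $i$, the matrix $\X$ is small while $\X^\dagger$ and one Gram matrix are thin, so $\|\mathbf{T}_i\|^2=o(p^2N)$. These pairings therefore contribute $o(p^2N)$.

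The pairings with $\nu_3=\nu_4=0$ require the same $k$ and $l$ in both copies of $\W_n$. There are $\alpha!\,\beta!$ of them, and for each one Eq.~(\ref{eq:pairing}) equals $\Tr\F_k\Gb\F_l\Gb\ge0$. Summing over $n$ and keeping only $k,l\le k_0$, we obtain
\begin{align}
\sum_{n=3}^{4k_0+4}E\|\W_n\|_F^2
&\ge\|\Gb\F\Gb\|_F^2-o(p^2N)\nonumber\\
&\ge\frac{(\Tr\F\Gb)^2}{N}-o(p^2N)\nonumber\\
&\ge(\gamma^2-o(1))\,p^2N .
\end{align}
The second step uses the fact that $\Gb$ is a projection of rank $N$, and the third uses Eq.~(\ref{eq:FG}). By Eq.~(\ref{eq:YW}) and the triangle inequality, the same bound holds with $\Y_n$ in place of $\W_n$.

Equation~(\ref{eq:chaos}) now gives $E\|\Cm\Cm^\dagger\|_F^2\ge(2\gamma^2-o(1))p^2N$. Since $t$ and $k_0$ can be chosen to bring $\gamma$ arbitrarily close to one, Eq.~(\ref{eq:goal}) and Result~2 follow.

\subsection*{Weakly Overlapping Measurements}

To prove Result~3, we first treat detector phases that are independent, and then bound the effect of their true dependence. For $\eta>0$ let $\R=(\K+\eta\I)^{-1}$. Let $\Um_m$ be the real $2N\times2$ matrix of the map $\lambda\mapsto\lambda\av_m$. Then $\sum_m\Um_m\Um_m^T=\I$ and $\|\Um_m\|_F^2=2w_m$. Equation~(\ref{eq:form}) says that $\K=\sum_m\mathbf{b}_m\mathbf{b}_m^T$, where $\mathbf{b}_m=\Um_m(\cos\theta_m,\sin\theta_m)^T$.

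\paragraph{Independent phases.}
Suppose that the $\theta_m$ are independent and uniform, and put $T=E\Tr\R$. We remove one detector at a time, as is customary for sample covariance matrices~\cite{bai}. Fix $m$, and set
\begin{equation}
\ev=(\cos\theta_m,\sin\theta_m)^T,\qquad
\Q=\Um_m^T\left(\K-\mathbf{b}_m\mathbf{b}_m^T+\eta\I\right)^{-1}\Um_m,\qquad
\Delta=\sqrt{\det(\I+\Q)} .
\end{equation}
The $2\times2$ matrix $\Q$ does not depend on $\theta_m$. The Sherman-Morrison formula and the identity $\Q^2=(\Tr\Q)\Q-(\det\Q)\I$ give
\begin{align}
\mathbf{b}_m^T\R\mathbf{b}_m&=1-\frac1{1+\ev^T\Q\ev},\nonumber\\
\Tr\Um_m^T\R\Um_m&=\Tr\Q-\frac{\ev^T\Q^2\ev}{1+\ev^T\Q\ev}=\frac{\Delta^2-1}{1+\ev^T\Q\ev}.
\end{align}
The mean of $1/(1+\ev^T\Q\ev)$ over $\theta_m$ is $1/\Delta$. The two quantities therefore have conditional means $\ell=1-1/\Delta$ and $\Delta-1/\Delta=g(\ell)$, where
\begin{equation}
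g(\ell)=\frac1{1-\ell}-(1-\ell)
\end{equation}
is convex on $[0,1)$. Summed over $m$, the first quantity is $\Tr\K\R=2N-\eta\Tr\R$ and the second is $\Tr\R$. Jensen's inequality now yields $T\ge Mg(2p-\eta T/M)\ge Mg(2p)-\eta g'(2p)T$. Consequently, for every measurement matrix with $M>2N$,
\begin{equation}
T\ge\frac{1}{1+\eta g'(2p)}\cdot\frac{4N(M-N)}{M-2N}.
\label{eq:independent}
\end{equation}

\paragraph{The true phases.}
Both models have $z_m=z(\xi_m)$ for a circular Gaussian vector $\boldsymbol\xi$. Its covariance is $\I$ for independent phases and $\rr$ for a Gaussian field. For $\sigma>0$, replace $z(\xi)$ by $z_\sigma(\xi)=\xi^2/(|\xi|^2+\sigma^2)$, and let $\Psi(\boldsymbol\xi)$ be the resulting value of $\Tr\R$. We have $|z-z_\sigma|\le\sigma/(2|\xi|)$, which has mean less than $\sigma$. The trace norm of the change in $\K$ is at most $\sum_mw_m|z(\xi_m)-z_\sigma(\xi_m)|$. In either model, then,
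\begin{equation}
\left|E\Psi-E\Tr\R\right|\le N\sigma/\eta^2 .
\label{eq:smooth}
\end{equation}

For centered real Gaussian vectors with covariances $\boldsymbol\Sigma^0$ and $\boldsymbol\Sigma^1$, the interpolation formula~\cite{vershynin} states that the means of $\Psi$ differ by
\begin{equation}
\frac12\int_0^1\sum_{i,k}\left(\Sigma^1_{ik}-\Sigma^0_{ik}\right)E_s\left[\partial_i\partial_k\Psi\right]ds,
\label{eq:interp}
\end{equation}
where $E_s$ refers to covariance $(1-s)\boldsymbol\Sigma^0+s\boldsymbol\Sigma^1$. In our case the covariances agree within each detector. Between detectors $m\ne r$ they differ by at most $|\rho_{mr}|$.

The derivative of $\K$ in the real or imaginary part of $\xi_m$ is $\Um_m\mathbf{E}_m\Um_m^T$, where $\mathbf{E}_m$ depends only on $\xi_m$ and $\|\mathbf{E}_m\|=O(1/\sigma)$. For $m\ne r$, a mixed derivative of $\Psi$ is therefore
\begin{equation}
2\Tr\R^2\Um_m\mathbf{E}_m\Um_m^T\R\Um_r\mathbf{E}_r\Um_r^T
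=O(\sigma^{-2})\,\|\Um_r^T\R^2\Um_m\|_F\,\|\Um_r^T\R\Um_m\|_F .
\end{equation}
By the Cauchy-Schwarz inequality, the sum over $r$ of the last product is at most $\|\R^2\Um_m\|_F\|\R\Um_m\|_F\le2w_m/\eta^3$. Thus Eq.~(\ref{eq:interp}) is $O(N\mu\sigma^{-2}\eta^{-3})$.

For the true phases, $\Tr\R\le4B+1/\eta$. Combining this with Eqs.~(\ref{eq:independent}) and~(\ref{eq:smooth}) gives
\begin{equation}
\frac{\Bavg}{N}\ge\frac{M-N}{M-2N}-O\!\left(\eta+\frac\sigma{\eta^2}+\frac\mu{\sigma^2\eta^3}+\frac1{\eta N}\right).
\end{equation}
The choices $\eta=(\mu+1/N)^{1/10}$ and $\sigma=\eta^3$ prove Result~3.

\section*{Random Measurement Systems}

This section proves Result~4. The system is a single lossless $M$-port interferometer, drawn once at random, with the field entering $N$ of its ports. We compute the bound at one field, show that no field has a poorly measured direction, and then control all fields together.

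\subsection*{A Fixed Field}

We first show that, for any fixed phases $\theta_m$, any $N\ge1$ and $M>2N+1$,
\begin{equation}
E\Tr\K^{-1}=\frac{4N(M-N)}{M-2N-1}.
\label{eq:wishart}
\end{equation}
By unitary invariance we may set all the phases to zero. Write $\A=\Z(\Z^\dagger\Z)^{-1/2}$, where the real and imaginary parts of the entries of $\Z$ are independent standard Gaussians. The form $\|\re\Z\vv\|^2$ is represented by a real Wishart matrix $\W$ of order $d=2N$ with $M$ degrees of freedom. If $\boldsymbol\Omega$ is the real matrix of multiplication by $j$, then $\Z^\dagger\Z$ is represented by $\W+\boldsymbol\Omega^T\W\boldsymbol\Omega$. Hence
\begin{equation}
\Tr\K^{-1}=d+\Tr\boldsymbol\Omega^T\W\boldsymbol\Omega\W^{-1}.
\end{equation}
The eigenbasis of $\W$ is uniformly distributed and independent of its eigenvalues $\lambda_i$. In that basis $\boldsymbol\Omega$ is antisymmetric and orthogonal, so its diagonal vanishes and each other entry has mean square $1/(d-1)$. The last trace therefore has mean
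\begin{equation}
\frac1{d-1}E\sum_{i\ne k}\frac{\lambda_i}{\lambda_k}=\frac{E[\Tr\W\,\Tr\W^{-1}]-d}{d-1}.
\end{equation}
Now $E\Tr\W^{-1}=d/(M-d-1)$, and $\Tr\W$ is chi-square with $dM$ degrees of freedom and independent of $\W/\Tr\W$~\cite{muirhead}. It follows that $E[\Tr\W\,\Tr\W^{-1}]=d(dM-2)/(M-d-1)$, and substitution gives Eq.~(\ref{eq:wishart}).

For a fixed $\x\ne\mathbf{0}$ the phases depend on $\A$, so we condition on $\y=\A\x$. The restriction of $\operatorname{diag}(e^{-j\theta_m})\A$ to $\x^\perp$ is then a uniformly distributed isometry into the orthogonal complement of the real vector $(|y_m|)_m$. That complement has a real orthonormal basis. By Eq.~(\ref{eq:form}), the restriction of $\K$ to $\x^\perp$ thus obeys Eq.~(\ref{eq:wishart}) with $M-1$ and $N-1$ in place of $M$ and $N$. Dividing by four and adding $1/4$ for the direction $\x$ proves Eq.~(\ref{eq:mean}).

\subsection*{All Fields}

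Let $M/N\to\delta>4$. We begin by bounding the observable eigenvalues of $\K$ away from zero. This step adapts the covering argument that Li and Liu used for five random bases~\cite{li}; see also~\cite{xiao}. For unit vectors with $\x^\dagger\vv=0$, put
\begin{equation}
\Lambda(\x,\vv)=\sum_{m=1}^M\left|\re\left[\overline{\av_m^\dagger\x}\;\av_m^\dagger\vv\right]\right| .
\end{equation}
This function is $1$-Lipschitz in each argument. When $\x$ is a field, the Cauchy-Schwarz inequality gives $\langle\vv,\K\vv\rangle\ge\Lambda(\x,\vv)^2$.

For a fixed pair, we can generate $(\A\x,\A\vv)$ by orthonormalizing two independent standard circular Gaussian vectors:
\begin{equation}
\mathbf{g}=r_1\A\x,\qquad\mathbf{g}'=r_2\A\x+r_3\A\vv .
\end{equation}
The coefficients $r_i$ are independent of $(\A\x,\A\vv)$. By Markov's inequality, the event that $|r_1|,|r_3|\le2\sqrt M$ and $|r_2|\le2$ has probability at least $1/4$. On this event, $\sum_m|\re\overline{g}_mg'_m|\le4\sqrt M+4M\Lambda$.

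Each $\re\overline{g}_mg_m'$ is half the difference of two independent unit exponentials, so its modulus is exponential with mean $1/2$. The sum of the $M$ moduli is therefore at most $s$ with probability at most $(2s)^M/M!\le(2es/M)^M$. For fixed $t\in(0,1)$ and $M\ge16/t^2$, taking $s=13Mt$ gives
\begin{equation}
\Pr\left[\Lambda(\x,\vv)\le3t\right]\le4(26et)^M .
\end{equation}
The orthonormal pairs have a $t$-net of at most $(3/t)^{4N}$ points in the norm $\max\{\|\x\|,\|\vv\|\}$. Hence
\begin{equation}
\Pr\left[\min\Lambda\le t\right]\le4(3/t)^{4N}(26et)^M .
\end{equation}
Because $\delta>4$, this tends to zero for a sufficiently small $t=t(\delta)$. Put $c=t^2$. With probability tending to one, every eigenvalue of $\K$ other than the zero on $j\x$ is at least $c$, for every field.

The function $\phi(s)=1/\max\{s,c\}$ is $c^{-2}$-Lipschitz and is at most $1/s$ for $s>0$. Define $\Phi(\A,\z)=\Tr\phi(\K(\z))$. On the event just described,
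\begin{equation}
4\Bmax\le\sup_{|z_1|=\dots=|z_M|=1}\Phi(\A,\z).
\label{eq:sup}
\end{equation}
The supremum runs over all phase patterns, including those that no field produces. We can afford this because $\Phi$ is of order $N$ while its fluctuations are of order one.

To make this precise, fix $\z$. For two matrices $\A,\A'$ with orthonormal columns we have $\|\K-\K'\|_F=\|\Cm-\Cm'\|_F/\sqrt2\le\sqrt2\|\A-\A'\|_F$. By the Hoffman-Wielandt inequality, $\Phi$ is Lipschitz in $\A$ with constant $2c^{-2}\sqrt N$. A real function $f$ of a Haar $M\times M$ unitary matrix that is $L$-Lipschitz in Frobenius norm satisfies~\cite{meckes}
\begin{equation}
\Pr\left[f\ge Ef+s\right]\le\exp\left(-\frac{Ms^2}{12L^2}\right).
\label{eq:concentration}
\end{equation}
With $s^2=96c^{-4}N\ln N$, the probability that $\Phi$ exceeds its mean by $s$ is at most $N^{-2M}$. That mean is at most the value in Eq.~(\ref{eq:wishart}).

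We take a union bound over the $N^M$ patterns whose entries are $N$th roots of unity. Any pattern is within $\pi/N$ of one of these in every coordinate. Such a change moves $\K$ by at most $\pi/(2N)$ in operator norm, and so moves $\Phi$ by at most $\pi/c^2$. With probability at least $1-N^{-M}$, the right side of Eq.~(\ref{eq:sup}) is therefore at most
\begin{equation}
\frac{4N(M-N)}{M-2N-1}+O\!\left(\sqrt{N\log N}\right).
\end{equation}
This is the first part of Eq.~(\ref{eq:uniform}).

Finally, the entries of $\Gm$ are $2$-Lipschitz in $\A$, and $E\Gm=p\I$. By Eq.~(\ref{eq:concentration}), all $M^2$ entries lie within $O(\sqrt{\log N/N})$ of their means with probability tending to one. This bounds $\mu$ and completes the proofs of Result~4 and the Theorem.

\subsection*{Comparison with Earlier Systems}

Table~\ref{tab:cost} lists the resulting costs. Its last column converts Theorems~2 and~3 of~\cite{xiao} into bounds on $B$ by means of Eq.~(\ref{eq:B}). Those theorems control each parameter direction separately and hold in every dimension. They are thus stronger in kind, but they greatly overstate the cost of a given MSE for large fields.

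\begin{table}[htbp]
\centering
\begin{tabular}{cccc}
\toprule
Excess $\varepsilon$ & Lower bound, any matrix & Random interferometer & Guarantee from~\cite{xiao}\\
\midrule
$1/3$ & 4 & 5 & 271\\
$1/10$ & 11 & 12 & about 1,500\\
$1/100$ & 101 & 102 & about 19,000\\
\bottomrule
\end{tabular}
\caption{Measurements per mode, as $N\to\infty$, for $\Bmax\le(1+\varepsilon)N$. The third column is the exact optimum under weak overlap. The second column uses only Result~1; Result~2 closes its gap from the third as $\varepsilon\to0$.}
\label{tab:cost}
\end{table}

The simulations in~\cite{brady} come within 10\% of the quantum limit with about 100 measurements per mode for a megapixel Gaussian field. They report the error of an actual estimator behind five-mode interferometers, whereas our figure of 12 is a Cram\'er-Rao bound for a dense interferometer.

\section*{Discussion}

For a large field measured without a reference, each level of precision has a nearly exact price. Fewer than four measurements per mode leave the bound arbitrarily large at some fields. Any ratio $\delta$ above four already limits the excess error of every field to $1/(\delta-2)$, which is less than 50\%. For a typical field, Eq.~(\ref{eq:mean}) and Result~3 show that the same law continues down to two measurements per mode. The quantity $B-1/4$ is also the Cram\'er-Rao coefficient of the mean infidelity for a rank-one measurement with $M$ outcomes, so the Theorem applies equally to the estimation of pure quantum states.

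One gap remains. For fixed $\varepsilon<1/2$, we have not excluded that strongly overlapping outputs save a fraction of a measurement per mode. We have shown only that the saving is at most one and tends to zero with $\varepsilon$, at a rate that we have not estimated. We conjecture that there is no saving at all. Our results also concern the Cram\'er-Rao bound alone, and they do not say how many photons a practical algorithm needs to approach it. Finally, a dense random interferometer is hard to build at megapixel scale, and it would be useful to know whether sparse or fast networks can attain the same constant.

\begin{thebibliography}{99}

\bibitem{brady} D.~J. Brady, T.~J. Schulz and C.~Wang. Multiscale phase retrieval. arXiv:2012.04891, 2020.

\bibitem{schulz} T.~J. Schulz, D.~J. Brady and C.~Wang. Photon-limited bounds for phase retrieval. \emph{Optics Express}, 29:16736--16748, 2021.

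\bibitem{gill} R.~D. Gill and S.~Massar. State estimation for large ensembles. \emph{Phys. Rev. A}, 61:042312, 2000.

\bibitem{fishersym} N.~Li, C.~Ferrie, J.~A. Gross, A.~Kalev and C.~M. Caves. Fisher-symmetric informationally complete measurements for pure states. \emph{Phys. Rev. Lett.}, 116:180402, 2016.

\bibitem{hayashi} M.~Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{J. Phys. A}, 31:4633, 1998.

\bibitem{zhu} H.~Zhu and M.~Hayashi. Universally Fisher-symmetric informationally complete measurements. \emph{Phys. Rev. Lett.}, 120:030404, 2018.

\bibitem{zhou} S.~Zhou and S.~Chen. Randomized measurements for multi-parameter quantum metrology. arXiv:2502.03536, 2025.

\bibitem{yang} Z.~Yang, B.~Xiao and H.~Zhu. Sharp uniform Fisher information bounds from projective designs. arXiv:2611.17288, 2026.

\bibitem{li} W.~Li and J.~Liu. The exact information cost of randomized measurements in quantum metrology. arXiv:2611.00599, 2026.

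\bibitem{xiao} B.~Xiao, Z.~Yang and H.~Zhu. Near-optimal multiparameter pure-state metrology with a constant number of bases. arXiv:2611.17281, 2026.

\bibitem{maillard} A.~Maillard, B.~Loureiro, F.~Krzakala and L.~Zdeborov\'a. Phase retrieval in high dimensions: statistical and computational phase transitions. arXiv:2006.05228, 2020.

\bibitem{ma} J.~Ma, J.~Xu and A.~Maleki. Towards designing optimal sensing matrices for generalized linear inverse problems. arXiv:2111.03237, 2021.

\bibitem{haikin} M.~Haikin, R.~Zamir and M.~Gavish. Frame moments and Welch bound with erasures. arXiv:1801.04548, 2018.

\bibitem{bandeira} A.~S. Bandeira, J.~Cahill, D.~G. Mixon and A.~A. Nelson. Saving phase: injectivity and stability for phase retrieval. arXiv:1302.4618, 2013.

\bibitem{hmw} T.~Heinosaari, L.~Mazzarella and M.~M. Wolf. Quantum tomography under prior information. \emph{Commun. Math. Phys.}, 318:355, 2013.

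\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{nourdin} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem{bai} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{muirhead} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{meckes} E.~S. Meckes and M.~W. Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.}, 18, no.~78, 2013.

\end{thebibliography}

\end{document}
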